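# Optimality of Lifting for Concave Free Energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concave free energy can be compressed by merging the classes of an equitable partition, and then rewritten as the energy of a smaller model. We ask whether any other exact compression exists. For binary pairwise models with arbitrary potentials, we show that the answer is no whenever the counting numbers satisfy an irrationality condition. At all but finitely many temperatures, a signed and weighted form of color refinement finds the coarsest lifting partition. The optimal value, as a function of temperature, determines the lifted model up to explicit trivial parts. Moreover, no binary model with fewer variables than the lifted one has the same value, whatever its factors and counting numbers. All three statements fail for the Bethe energy of a single edge.

## 1 INTRODUCTION

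Variational methods approximate the marginals of a graphical model by optimizing a free energy. Concave energies built from counting numbers [12, 13] are attractive because they can be optimized globally. Lifted inference makes this cheaper by identifying coordinates that are equal at the optimum. Bui et al. [4, 5] obtain such *lifting partitions* from automorphisms. Mladenov and Kersting [15] obtain them from equitable partitions, which can be much coarser. Building on [14], they also reparametrize a lifted pairwise energy as the ground energy of a smaller model.

These results are sufficient conditions. They do not exclude that an energy has many more equal marginals than color refinement detects, or that some unrelated tiny model has the same value. Indeed, [15] closes by asking whether further nontrivial reparametrizations exist.

Here we ask for the converse: *does lifting find all the exact compression that a concave energy admits?* The answer depends on the arithmetic of the counting numbers. We call them irrational if 1 is not a rational combination of certain ratios between them. For uniformly reweighted belief propagation, this says that the edge weight is irrational. For every binary pairwise model with irrational counting numbers, we show the following.

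**a)** At all but finitely many temperatures, the coarsest lifting partition comes from the coarsest *balanced* partition, which is an equitable partition with signs and weights (Theorem 7).

**b)** Two jointly irrational energies have the same value at all temperatures exactly when their lifted models agree, up to parts that are solvable in closed form (Theorem 8).

**c)** If the lifted fixed-point equations have $r$ unknowns, every binary model with the same value has at least $r$ variables (Theorem 10). The competing model may have factors of any arity, and its counting numbers need be neither irrational nor concave.

The closest results we know of lie outside inference. Golubitsky, Stewart and Török [9] show that equalities between cells at a hyperbolic network equilibrium are balanced if they survive *every* small admissible perturbation. We fix the model and vary only the temperature. Amir et al. [1] and Bravo et al. [3] show that one-dimensional message-passing networks can match color refinement. Their arguments proceed layer by layer, and a fixed point has no first layer to start from. We replace the induction by Ax's theorem [2], which Zilber [21] also used to study irrational powers. Two further ideas are borrowed: reading parameters off complex singularities, as in Fefferman [8], and the observability rank test of control theory [11].

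We first review the required tools. Section 3 introduces balanced partitions and proves **a)**. Section 4 proves **b)** and **c)**. Before concluding, we illustrate the results and show that irrationality cannot be dropped.

## 2 BACKGROUND

**Concave Energies of Pairwise Models.** A model $G$ has variables $x_1,\dots,x_N\in\{\pm1\}$ and factors $\alpha=ij$ on pairs of distinct variables. Parallel factors are allowed. The local polytope $\mathcal L(G)$ consists of the nonnegative vectors
$$\mu_i(x)=\tfrac12(1+xm_i),\qquad \mu_\alpha(x,x')=\tfrac14(1+xm_i+x'm_j+xx'\chi_\alpha).$$
Up to an additive constant, which we drop, any potentials give $\theta^T\mu=\sum_i h_im_i+\sum_\alpha J_\alpha\chi_\alpha$. At temperature $T=1/\beta$, the **value** of the energy is
$$\Phi(\beta)=\max_{\mu\in\mathcal L(G)}\big[\beta\,\theta^T\mu+\widehat H_c(\mu)\big],\qquad \widehat H_c=\sum_i c_iH_i+\sum_\alpha c_\alpha H_\alpha , \tag{1}$$
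where $H_i,H_\alpha$ are the local entropies. As in [15], we require $c\in\mathcal C(G)$. This means that, with nonnegative coefficients,
$$\widehat H_c=\sum_i c_{ii}H_i+\sum_\alpha c_{\alpha\alpha}H_\alpha+\sum_{\alpha}\sum_{i\in\alpha}c_{i\alpha}(H_\alpha-H_i). \tag{2}$$
We assume throughout that $J_\alpha\neq0$, $c_\alpha>0$, and $n_i:=c_i+\sum_{\alpha\ni i}c_\alpha>0$. The usual choice is $n_i=1$.

**Lemma 1.** *The maximizer $\mu(\beta)$ is unique, interior, and real analytic in $\beta\theta$.*

*Proof.* Since $n_j>0$, one of $H_j$, $H_\alpha$, $H_\alpha-H_i$ with $\alpha=ij$ has a positive coefficient in Eq. 2. If $\mu_j$ has a zero, each of these has slope $+\infty$ towards the uniform point. If only factor marginals have zeros, the same argument applies using $c_\alpha>0$. No concave term has slope $-\infty$, so maximizers are interior.

A null vector $\delta$ of the Hessian is null for every term of Eq. 2 with a positive coefficient. Choose $j$ maximizing $s_j=|\delta m_j|/\sqrt{1-m_j^2}$. A term $H_j$ or $H_\alpha$ forces $s_j=0$. A term $H_\alpha-H_i$ keeps the law of $x_j$ given $x_i$ fixed to first order. Then $s_j=|\mathrm{corr}(x_i,x_j)|\,s_i$ with $|\mathrm{corr}|<1$, so again $s_j=0$. Hence $\delta m=0$, and $c_\alpha>0$ gives $\delta\chi=0$. The Hessian is thus negative definite, and the implicit function theorem applies. □

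A **lifting partition** is a partition of the coordinates of $\mu$ on whose classes some optimum is constant. By Lemma 1, the coarsest one consists of the level sets of $\mu(\beta)$.

**Fixed-Point Equations.** Given $y,y',K$, consider the distribution proportional to $\exp(Kxx'+px+p'x')$ whose means are $m=\tanh y$ and $m'=\tanh y'$. Put $u(y,y',K)=y-p$ and $\chi(y,y',K)=\mathbb E[xx']$. With $S=\sinh2K$ and $C=\cosh2K$,
$$\sinh(2u-y)=(Sm'-Cm)\cosh y, \tag{3}$$
$$S\chi=C-\sqrt D,\qquad D=1+S^2(m^2+m'^2)-2SC\,mm'. \tag{4}$$
For Eq. 3, compute $\mathbb E[xe^{-2px}]$ directly and after the substitution $x\mapsto-x$. Eq. 4 solves the quadratic stating that the odds ratio is $e^{4K}$ [18]. Both functions are holomorphic near the origin. We have $u=0$ when $K=0$, and
$$u=Ky'-K^2y+(\text{terms of degree}\geq4). \tag{5}$$
Negating $(y,y')$ negates $u$ and preserves $\chi$. Negating $(y',K)$ preserves $u$ and negates $\chi$.

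Write $m_i=\tanh y_i$ and normalize the parameters:
$$\eta_i=h_i/n_i,\qquad k_\alpha=J_\alpha/c_\alpha,\qquad w_{i\alpha}=c_\alpha/n_i .$$
Differentiating the objective of Eq. 1 in $\chi_\alpha$ and $m_i$ gives $\chi_\alpha=\chi(y_i,y_j,k_\alpha\beta)$ and the equations of fractional belief propagation [19]:
$$y=\beta\eta+\Psi(\beta,y),\qquad \Psi_i=\sum_{\alpha=ij}w_{i\alpha}u_{i\alpha},\qquad u_{i\alpha}=u(y_i,y_j,k_\alpha\beta). \tag{6}$$
The solution satisfies $y(\beta)=\beta\eta+O(\beta^2)$.

**Transcendence and Finiteness.** We use two published theorems.

*Ax [2].* If $f_1,\dots,f_d\in\beta\,\mathbb C[[\beta]]$, $d\geq1$, are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_d,e^{f_1},\dots,e^{f_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

*Wilkie [20].* Every subset of $\mathbb R$ that is first-order definable from $+,\cdot,<,\exp$ and real constants is a finite union of points and intervals.

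The coordinates of $\mu(\beta)$ and the value $\Phi$ are definable and analytic. Hence two such functions agree either everywhere or at finitely many $\beta$.

## 3 BALANCED PARTITIONS OF CONCAVE FREE ENERGIES

We first define the partitions and check that they lift. The converse then takes two steps. We show that identities along the solution curve extend to a linear space, and that on this space distinct messages are linearly independent.

A **literal** is a pair $\ell=(i,x)$, with negation $-\ell=(i,-x)$. For a vector $v$ indexed by variables, such as $y$, $\eta$ or $\Psi$, put $v_\ell=xv_i$. A factor $\alpha=ij$ **links** $(i,x)$ with $(j,x\operatorname{sgn}J_\alpha)$ in color $|k_\alpha|$, for both $x$. Let $\deg(\ell,k,Q)$ be the sum of $w_{i\alpha}$ over the links of color $k$ from $\ell=(i,x)$ into a set $Q$ of literals.

**Definition 2.** *Consider a partition of the literals whose classes are permuted by negation. A class $P$ is* **neutral** *if $P=-P$. The partition is* **balanced** *if $\eta_\ell$ is constant on classes and, for all colors $k$ and classes $P,Q$:*

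- *if $P$ is not neutral, $\deg(\ell,k,Q)$ is the same for all $\ell\in P$;*
- *if $P$ is neutral, $\deg(\ell,k,Q)=\deg(\ell,k,-Q)$ for all $\ell\in P$.*

This combines weighted color refinement [10] with a treatment of signs like that of [16]. An equitable partition of an energy in the sense of [15] gives a balanced partition, by grouping $(i,x)$ with $(j,x)$.

A class is **active** if it is not neutral and its literals have links. The **label** of $\mu_i(x)$ is the class of $(i,x)$. The label of $\mu_\alpha(x,x')$ is the number $xx'k_\alpha$ together with the unordered pair of classes of $(i,x)$ and $(j,x')$.

**Lemma 3 (Balanced Partitions Lift).** *There is a unique coarsest balanced partition. For any balanced partition, coordinates of $\mu(\beta)$ with equal labels are equal for all $\beta$.*

*Proof.* Start from the partition by $\eta_\ell$. Give $\ell$ a blank signature if its class is neutral and $\ell$ satisfies the second condition. Otherwise give it the signature $\deg(\ell,\cdot,\cdot)$. Split classes by signature until nothing changes. The result is balanced, and by induction every balanced partition refines every stage.

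If $y_\ell$ takes a constant value $y_P$ on each class $P$, then
$$\Psi_\ell=\sum_{k,Q}\deg(\ell,k,Q)\,u(y_P,y_Q,k\beta)\qquad(\ell\in P). \tag{7}$$
For a balanced partition this depends only on $P$. (For neutral $P$ it is zero, since $y_P=0$ and $u$ is odd.) For small $\beta$, iterating Eq. 6 from $y=0$ converges to $y(\beta)$, which is therefore constant on classes. Analyticity extends this to all $\beta$. Finally, a factor coordinate with label $(\kappa,\{P,Q\})$ equals
$$\tfrac14\big[1+\tanh y_P+\tanh y_Q+\chi(y_P,y_Q,\kappa\beta)\big]. \tag{8}$$
□

From now on, $2r$ is the number of active classes of the coarsest balanced partition. All other literals have $y_\ell=\beta\eta_\ell$, so lifting reduces Eq. 6 to $r$ unknowns.

**Definition 4.** *The counting numbers are* **irrational** *if $1$ is not in the $\mathbb Q$-span of the ratios $w_{i\alpha}$.*

This condition does not involve the potentials. Call a complex subspace *rational* if it is spanned by rational vectors. Let $L\subseteq\mathbb C^N$ be the smallest rational subspace containing $y(\beta)-\beta\eta$ for all $\beta$, and put
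$$\Lambda=\{(\beta,y):y\in\beta\eta+L\}.$$
Let $\mathcal R$ be the ring of germs $p/q$ at the origin of $(\beta,y)$-space, where $q(0)\ne0$ and $p,q$ are polynomials in the $e^{y_i}$, the $e^{u_{i\alpha}}$, and the $e^{\lambda\beta}$ for $\lambda\in\mathbb R$. It contains all $m_i$ and $\chi_\alpha$. By Eq. 3 it contains the partial derivatives of the $u_{i\alpha}$, so it is closed under differentiation.

**Proposition 5 (Identities Extend).** *Let $c$ be irrational. Near the origin, **a)** $\Psi$ maps $\Lambda$ into $L$, and **b)** every $R\in\mathcal R$ with $R(\beta,y(\beta))\equiv0$ vanishes on $\Lambda$.*

*Proof.* Take the $\mathbb Q$-span of the functions $y_i(\beta)$, $u_{i\alpha}(\beta)$, $\beta$, $k_\alpha\beta$, and the $\lambda\beta$ that occur in $R$. Let $z(\beta)=\beta\zeta$, $\zeta\in\mathbb R^s$, list a $\mathbb Q$-basis of the real multiples of $\beta$ in this span. Scale it so that all $k_\alpha\beta$ and $\lambda\beta$ are integer forms in $z$.

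Let $V$ be the smallest rational subspace containing the curve $\gamma(\beta)=(z,y,u)(\beta)$. Its dimension is that of the $\mathbb Q$-span. The projection $z:V\to\mathbb C^s$ is onto; call its kernel $V_0$. A rational form $\nu\cdot y$ vanishes on $V_0$ iff it agrees on $V$ with a rational form in $z$. This holds iff $\nu\cdot y(\beta)$ is a multiple of $\beta$, that is, iff $\nu$ annihilates $L$. Hence $y(V_0)=L$.

Define linear maps $\Theta_i=y_i-\sum_\alpha w_{i\alpha}u_{i\alpha}$ and $\pi=(z,\Theta)$. Put $B=\pi(V)$ and $L'=\Theta(V_0)$. Let $X$ be the Zariski closure of $e^\gamma$ in the complex torus. It is irreducible. Let $\mathcal X$ be the germ at $0$ of $\exp^{-1}(X)$.

*Step 1: $\dim X\geq\dim B$.* By Eq. 6, $\pi(\gamma(\beta))=\beta(\zeta,\eta)$. So $\gamma$ lies in a linear space of dimension $\dim V-\dim B+1$, which bounds the transcendence degree of $\mathbb C(\gamma)$. By Ax's theorem, that of $\mathbb C(\gamma,e^\gamma)$ is at least $\dim V+1$. The claim follows.

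*Step 2: description of $\mathcal X$.* Let $\Gamma$ be the germ of the graph $u_{i\alpha}=u(y_i,y_j,K_\alpha(z))$, where $K_\alpha$ is the integer form representing $k_\alpha\beta$. Multiplied by $\cosh y'$, Eq. 3 is a Laurent polynomial identity in $e^\gamma$. It therefore holds on $X$, and near $0$ it determines $u$. Thus $\mathcal X\subseteq\Gamma$. Exponentiating the integer equations of $V$ likewise gives $\mathcal X\subseteq V$.

Since $u$ has no linear term, $\pi$ maps $\Gamma$ biholomorphically onto a neighborhood of $0$. It maps $\mathcal X$ to an analytic germ in $B$ of dimension at least $\dim B$, hence onto the germ of $B$. So
$$\mathcal X=\Gamma\cap\pi^{-1}(B). \tag{9}$$

*Step 3: $L'$ is rational and $L'\subseteq L$.* On $\Gamma$, $z=0$ implies $u=0$ and $\Theta=y$. By Eq. 9, $\mathcal X\cap\{z=0\}$ is the germ of $0\times L'\times0$. This lies in $V_0$, so $L'\subseteq L$. Let $L''$ be the smallest rational subspace containing $L'$. Two integer forms agree on $L'$ iff they agree on $L''$. By linear independence of characters, a Laurent polynomial vanishing on $\exp L'$ thus vanishes on $\exp L''$. So $\mathcal X$ contains the germ of $0\times L''\times0$, and $L''=L'$.

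*Step 4: $L\subseteq L'$.* Take a rational $\nu$ annihilating $L'$ and a rational vector $(0,y,u)\in V_0$. Then
$$\nu\cdot y=\sum_{i,\alpha}\nu_iu_{i\alpha}w_{i\alpha}.$$
The left side is rational, and the right side lies in the $\mathbb Q$-span of the ratios. By irrationality, both vanish. Since $L'$ and $V_0$ are rational, $L=y(V_0)\subseteq L'$.

*Step 5: conclusion.* For small $\beta$ and small $f\in L$, let $y(\beta,f)$ be the small solution of $y=f+\beta\eta+\Psi$. The corresponding point $(\beta\zeta,y,u)$ of $\Gamma$ has image $\beta(\zeta,\eta)+(0,f)\in B$, so it lies in $\mathcal X\subseteq V$. Subtracting $\gamma(\beta)$ gives a vector of $V_0$, whence $(\beta,y(\beta,f))\in\Lambda$. As $y(\beta,f)=\beta\eta+f$ to first order, these points fill a neighborhood of $0$ in $\Lambda$. On it, $\Psi=y-\beta\eta-f\in L$, which is **a)**. The numerator of $R$ vanishes on $X$, which gives **b)**. □

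It remains to study messages whose arguments are linear. Call a triple $(y,y',K)$ of real linear forms in $(t,\beta)$ **admissible** if $K=k\beta$ with $k>0$, each of $y,y'$ is zero or involves $t$, and $y,y'$ are not both zero. Let $\mathcal M$ be the field of meromorphic functions on $\mathbb C^2$.

**Lemma 6 (Independence of Messages).** *As germs at the origin:*

**a)** *The functions $u(y,y',K)$, for admissible triples taken modulo negating $(y,y')$, are linearly independent over $\mathbb C$.*

**b)** *The functions $\chi(y,y',K)$, for admissible triples taken modulo negating and swapping $(y,y')$, are linearly independent over $\mathbb C$ modulo $\mathcal M$.*

*Proof.* Consider the entire function
$$\Delta=D\cosh^2y\,\cosh^2y'=A^2-S^2,\qquad A=C\cosh y\cosh y'-S\sinh y\sinh y'.$$
We claim that $\Delta(\cdot,\beta)$ has zeros of odd order for small real $\beta\neq0$, and that these zeros determine the triple up to negation and swap.

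Write $y=at+b\beta$ and $y'=a't+b'\beta$. Both swapping and negating $(y',K)$ preserve $\Delta$. Allowing $k<0$, we may thus assume $a\geq a'\geq0$, with $k>0$ if $a'=0$ and $b\geq b'$ if $a=a'$. It suffices to recover this normal form.

Let $t_0=\mathrm i\pi/(2a)$. It is a zero of least modulus of $\Delta(t,0)=\cosh^2at\,\cosh^2a't$. In both cases below, some simple zeros tend to $t_0$ as $\beta\to0$. By Hurwitz's theorem, the odd zeros therefore determine $a$.

*Case $a>a'$.* Put $\varphi=\pi a'/(2a)\in[0,\pi/2)$. Exactly two zeros tend to $t_0$, one for each of the equations $A=\pm S$. Linearizing these gives
$$a(t-t_0)=\big[-b+2\mathrm ik(\tan\varphi\pm\sec\varphi)\big]\beta+O(\beta^2).$$
The real part of the slopes gives $b$. Their imaginary parts have product $-4k^2$ and sum $4k\tan\varphi$, which gives $k$ and $a'$.

Suppose two triples share these data and the zeros. Along such a zero, $m=\tanh y$ is finite and tends to infinity, while $m'_1,m'_2$ stay bounded. Since
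$$0=D_1-D_2=S(m_1'-m_2')\big[S(m_1'+m_2')-2Cm\big],$$
we get $m'_1=m'_2$, and hence $b'_1=b'_2$.

*Case $a=a'$.* Put $\sigma=2a(t-t_0)+(b+b')\beta$ and $q=(b-b')\beta$. Then $2A=e^{2K}\cosh q-e^{-2K}\cosh\sigma$, and four zeros tend to $t_0$. The equation $A=-S$ reads
$$\cosh\sigma=e^{4K}(\cosh q+1)-1 .$$
It gives two simple zeros $\pm\sigma$ with $\sigma^2=16k\beta+O(\beta^2)$. Their distance from $t_0$ has order $\sqrt{|\beta|}$, which distinguishes this case from the first. Their midpoint gives $b+b'$, and their squared difference gives $k$. The equation $A=S$ reads
$$\cosh\sigma=1+e^{4K}(\cosh q-1).$$
It gives a double zero if $b=b'$, and otherwise two simple zeros $\sigma=\pm q(1+O(\beta))$. This determines $b-b'$ and proves the claim.

Consequently no $\Delta$ is a square in $\mathcal M$, and neither is the product of the $\Delta$'s of two inequivalent triples. By Kummer theory, $1$ and the germs $\sqrt\Delta$ are linearly independent over $\mathcal M$. With Eq. 4, this proves **b)**.

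For **a)**, let $g=2u-y$. Eq. 3 gives $\sinh g\in\mathcal M$ and $\cosh g=\sqrt\Delta/\cosh y'$. So the partial derivatives of $g$ lie in $\mathcal M\sqrt\Delta$. Differentiating a linear relation among the $u$'s, and using $g(0)=0$, therefore gives a separate relation among the $g$'s for each $\Delta$. If $y'=\pm y$, it involves a single nonzero function and is trivial. Otherwise it has the form
$$\lambda g(y,y',K)+\lambda'g(y',y,K)=0.$$
By Eq. 5, its linear and quadratic terms give $\lambda y+\lambda'y'=0=\lambda y'+\lambda'y$. Hence $\lambda=\lambda'=0$. □

**Theorem 7 (All Lifting Is Balanced).** *Let $c$ be irrational. At all but finitely many temperatures, two coordinates of $\mu(\beta)$ are equal if and only if they have the same label under the coarsest balanced partition. Moreover, $\dim L=r$.*

*Proof.* Choose a real $v\in L$ such that $v_\ell=v_{\ell'}$ only if these two coordinates agree on all of $L$. We restrict to the plane in $\Lambda$ given by
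$$Y_\ell=v_\ell t+\eta_\ell\beta .$$
By the definition of $L$, we have $Y_\ell=Y_{\ell'}$ iff $y_\ell(\beta)\equiv y_{\ell'}(\beta)$. Let $\mathcal P$ be the partition defined by this relation. Then $\eta_\ell$ is constant on its classes, and $P$ is neutral iff $Y_P=0$.

Suppose $i$ lies in a factor and $v_i=0$. Then the $i$-th coordinate vanishes on $L$, so $\Psi_i(\beta,Y)=0$ by Proposition 5a. By Eq. 5, the cubic term of this identity is $-Y_i\beta^2\sum_\alpha w_{i\alpha}k_\alpha^2$. Hence $Y_i=0$. So every link gives an admissible triple $(Y_P,Y_Q,k\beta)$, unless $Y_P=Y_Q=0$, in which case its message is zero.

If $\ell,\ell'\in P$, Proposition 5a gives $\Psi_\ell=\Psi_{\ell'}$ on the plane. Expand both sides by Eq. 7 and apply Lemma 6a. For non-neutral $P$, this gives $\deg(\ell,k,Q)=\deg(\ell',k,Q)$. For neutral $P$, taking $\ell'=-\ell$ gives $\Psi_\ell=0$, and so $\deg(\ell,k,Q)=\deg(\ell,k,-Q)$. Thus $\mathcal P$ is balanced. By Lemma 3, it is the coarsest balanced partition.

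Next, suppose two factor coordinates agree for all $\beta$. By Proposition 5b, their expressions in Eq. 8 agree on the plane. If one has only neutral classes, it lies in $\mathcal M$. By Lemma 6b the other then also has only neutral classes, and $\tanh\kappa\beta$ determines $\kappa$. Otherwise, Lemma 6b shows that the labels are equal, or are $(\kappa,\{P,Q\})$ and $(\kappa,\{-P,-Q\})$. In the latter case Eq. 8 forces $Y_Q=-Y_P$, so the labels are equal again. A variable coordinate and a factor coordinate differ at $\beta=0$. Coordinates with distinct labels are therefore distinct functions, and they agree at finitely many $\beta$.

Finally, let $P_1,\dots,P_r$ represent the active classes modulo negation. A vector in $L$ is determined by its values on them. If $\sum_j\lambda_jy_{P_j}$ vanishes on $L$, then $\sum_j\lambda_j\Psi_{P_j}=0$ on the plane. Each $\Psi_{P_j}$ has a nonzero term, and terms for different $j$ involve different triples modulo negation. Lemma 6a gives $\lambda=0$, so $\dim L=r$. □

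## 4 THE LIMITS OF REPARAMETRIZATION

The reparametrization of [15] preserves both the linear part and the entropy of the lifted problem. It therefore preserves $\Phi$ at every temperature. We now require only this much of a reparametrization, with no assumption on how marginals correspond.

Fix a balanced partition of the disjoint union of two energies. A factor that links $P$ with $Q$ in color $k$ has **type** $\tau=(k,P,Q)$, modulo swapping and negating $(P,Q)$. It is **silent** if both classes are neutral. For each of the two energies, we record the following **lifted data**:

1. the total $\sum_in_i$;
2. for each non-silent type $\tau$, the sum $c_\tau$ of the $c_\alpha$ of that type;
3. for each $\kappa>0$, the sum $\omega(\kappa)$ of the $n_i$ of isolated variables with $|\eta_i|=\kappa$ and the $c_\alpha$ of silent factors with $|k_\alpha|=\kappa$.

**Theorem 8 (The Value Determines the Lifted Model).** *If two energies have equal lifted data for some balanced partition of their union, their values agree at all temperatures. Conversely, suppose the union has irrational counting numbers and the values agree at infinitely many temperatures. Then the lifted data for the coarsest balanced partition are equal.*

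*Proof.* We have $\Phi(0)=\log2\cdot\sum_in_i$ and $\Phi'=\theta^T\mu$. For an active class $P$, let $M_P$ be the sum of $n_i$ over the literals of $P$ in the energy at hand. Choose $k,Q$ with $\deg(P,k,Q)>0$. Counting links gives
$$M_P\deg(P,k,Q)=\epsilon_\tau c_\tau , \tag{10}$$
where $\tau=(k,P,Q)$, and $\epsilon_\tau$ is $2$ if $Q=\pm P$ and $1$ otherwise. So the $c_\tau$ determine the $M_P$. Grouping terms,
$$\Phi'=\sum_{\pm P\text{ active}}M_P\eta_P\tanh y_P+\sum_{\tau\text{ non-silent}}c_\tau k\,\chi(y_P,y_Q,k\beta)+\sum_\kappa\omega(\kappa)\,\kappa\tanh\kappa\beta .$$
This proves the first statement.

For the converse, the values agree identically by Wilkie's theorem. Apply Proposition 5b, on the union, to the difference of the two derivatives. This difference vanishes on the plane $y=Y$ from the proof of Theorem 7. There the first and third sums lie in $\mathcal M$, so Lemma 6b shows that the $c_\tau$ agree. By Eq. 10, the first sums then agree. The functions $\tanh\kappa\beta$ are linearly independent, as their nearest poles differ, so the $\omega(\kappa)$ agree. Evaluating $\Phi(0)$ finishes the proof. □

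A smaller equivalent model might still use larger factors or rational counting numbers. To exclude this, we need an invariant that every model obeys. Let $\mathbb K=\mathbb C(e^{\lambda\beta}:\lambda\in\mathbb R)$. The **order** of $\Phi$ is the transcendence degree of $\mathbb K(\Phi',\Phi'',\dots)$ over $\mathbb K$.

A **general energy** is Eq. 1 for any discrete model, with $q_i$ states for variable $i$, factors of any arity, and any counting numbers with $c_\alpha,n_i>0$. Split each tangent vector $\delta\mu_\alpha$ orthogonally into its one-variable parts and a remainder $\delta^\circ_\alpha$. At the uniform point, in $\chi^2$-norms, the Hessian is
$$-\sum_i n_i\|\delta\mu_i\|^2-\sum_\alpha c_\alpha\|\delta_\alpha^\circ\|^2 .$$
So the uniform point continues to an analytic branch of local maxima for small $\beta$. We take $\Phi$ to be the value on this branch. For a concave energy it is the global maximum.

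**Lemma 9.** *The value of a general energy has order at most $\sum_i(q_i-1)$.*

*Proof.* In affine coordinates on the local polytope, stationarity gives $d\mu/d\beta=-(\nabla^2\widehat H_c)^{-1}\theta$, which is rational in $\mu$. So the field $\mathbb K(\mu)$ is closed under differentiation. It contains $\Phi'=\theta^T\mu$.

Let $\delta$ run over an integer basis of the tables on $\alpha$ with zero one-variable marginals. Stationarity along $\delta$ reads
$$\prod_x\mu_\alpha(x)^{\delta(x)}=\exp(\beta\,\delta^T\theta_\alpha/c_\alpha).$$
Together with the marginalization constraints, these are algebraic equations for $\mu_\alpha$. Their Jacobian has full column rank, because $H_\alpha$ has a negative definite Hessian. Hence $\mathbb K(\mu)$ is algebraic over the field generated by $\mathbb K$ and the $\mu_i$, which have $\sum_i(q_i-1)$ free entries. □

**Theorem 10 (Lifting Is Optimal).** *If $c$ is irrational, then $\Phi$ has order exactly $r$. Hence every general energy with the same value at all sufficiently high temperatures has $\sum_i(q_i-1)\geq r$.*

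*Proof.* Add the term $\sum_in_if_im_i$ to the objective of Eq. 1. The new value $\Phi(\beta,f)$ satisfies
$$\partial_\beta\Phi=\theta^T\mu=:U_0\in\mathcal R,\qquad \partial_{f_i}\Phi=n_im_i ,$$
and Eq. 6 becomes $y=f+\beta\eta+\Psi$. In the coordinates $(\beta,y)$, differentiation in $\beta$ at fixed $f$ is the operator
$$\partial_\beta+\big[(I-\partial_y\Psi)^{-1}(\eta+\partial_\beta\Psi)\big]\cdot\partial_y ,$$
which preserves $\mathcal R$. Let $U_j\in\mathcal R$ result from applying it $j$ times to $U_0$. On the solution curve, $U_j=\Phi^{(j+1)}$. By Eq. 3, these functions are algebraic over $\mathbb K(e^{y_{P_1}},\dots,e^{y_{P_r}})$, so the order is at most $r$.

By Proposition 5a, $(\beta,f)$ with $f\in L$ are local coordinates on $\Lambda$. Suppose every $U_j$ has derivative zero at the origin in a real direction $v\in L$. Exchanging the order of differentiation gives
$$\frac{d^{j+1}}{d\beta^{j+1}}\sum_in_iv_i\tanh y_i(\beta)\Big|_{\beta=0}=0\qquad(j\geq0).$$
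The sum also vanishes at $0$, so it vanishes identically. By Proposition 5b, it vanishes on $\Lambda$. At $\beta=0$ and $y=\varepsilon v$, this says $\sum_in_iv_i\tanh(\varepsilon v_i)=0$. Every term is nonnegative for $\varepsilon>0$, so $v=0$.

Since $\dim L=r$ by Theorem 7, some $U_{j_1},\dots,U_{j_r}$ together with $\beta$ form local coordinates on $\Lambda$. A nontrivial polynomial relation over $\mathbb K$ among them along the solution curve would, after clearing denominators, extend to $\Lambda$ by Proposition 5b. This is impossible for coordinates. So the order is $r$, and Lemma 9 gives the bound. □

When all classes are active, the construction of [14, 15] matches this bound within a factor of two. Merge each pair $\pm P$ into one variable with $n=M_P$ and $h=M_P\eta_P$. Merge each type into one factor with counting number $c_\tau$ and coupling $\pm kc_\tau$. The coefficients in Eq. 2 add up, so concavity is kept. If a factor now joins a variable to itself, take the bipartite double cover and halve all parameters. The lifted data are unchanged. By Theorem 8, we obtain the same value with $r$ or $2r$ variables.

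## 5 ILLUSTRATION

We first specialize to uniformly reweighted Ising models. Fix a degree bound $d$, nonzero $h,J$, and an irrational $\rho\in(0,2/d)$. On any graph of maximum degree at most $d$, put $h_i=h$, $J_\alpha=J$, $c_\alpha=\rho$ and $n_i=1$. Taking $c_{i\alpha}=\rho/2$ shows that the energy is concave.

**Corollary 11 (One Number Decides Fractional Isomorphism).** *Outside a countable set of temperatures, the following holds for all such graphs simultaneously. Two vertices have the same pseudomarginal iff color refinement does not separate them. Two graphs have the same value iff they are fractionally isomorphic.*

*Proof.* Since $\eta_{(i,x)}=xh$, no class mixes signs, and balanced partitions are just equitable partitions. By Eq. 10, two graphs have equal lifted data iff each color class of their union has equally many vertices in both. This characterizes fractional isomorphism [17]. Theorems 7 and 8 exclude finitely many temperatures for each of countably many pairs of graphs. □

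Thus a single value of one concave program separates exactly the graphs that the homomorphism counts from all trees separate [6, 7].

Theorem 7 also says something about rational counting numbers.

**Corollary 12.** *Take any energy as in Section 2. Multiply all $c_\alpha$ by $\rho\in(0,1]$, keeping the $n_i$ and the potentials fixed. For all but finitely many $\rho$, the description of the coarsest lifting partition in Theorem 7 holds.*

*Proof.* The new entropy is $\rho\widehat H_c+(1-\rho)\sum_in_iH_i$, so it satisfies Eq. 2. The partition by labels does not depend on $\rho$. By Eq. 6, the Taylor coefficients of $\mu(\beta)$ are Laurent polynomials in $\rho$. Some $\rho$ makes the counting numbers irrational. So two coordinates with distinct labels have a coefficient whose difference is a nonzero Laurent polynomial, and this has finitely many roots. □

Exceptions do occur. Take one edge with the Bethe numbers $c_\alpha=1$, $c_1=c_2=0$. This energy is concave and exact, and
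$$e^{\Phi}=4\big(\cosh\beta h_1\cosh\beta h_2\cosh\beta J+\sinh\beta h_1\sinh\beta h_2\sinh\beta J\big).$$
Permuting $(h_1,h_2,J)$ preserves the value but can change the lifted data. For $(h_1,h_2,J)=(1,0,1)$ we have $r=2$. Yet a single isolated variable with $n=h=2$ has the same value, and it has the same marginal as $x_1$. So Theorems 7, 8 and 10 all fail without irrationality.

## 6 CONCLUSIONS

For binary pairwise models with irrational counting numbers, equitable partitions with signs and weights account for all exact compression that holds across temperatures. They explain every persistent equality of pseudomarginals and every equality of values between jointly irrational energies. No binary model, of any arity, has the same value with fewer variables than the lifted equations have unknowns.

We have not classified the exceptional rational counting numbers. In particular, we do not know whether the statement about vertices in Corollary 11 holds for the Bethe energy with generic $h$ and $J$. Extending Theorems 7 and 8 to larger factors and alphabets would require an analogue of Lemma 6. Finally, our bounds concern exact compression only and leave room for approximate lifting.
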